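# One Nonconvex Problem on Which SGD Attains Its Worst Tail Density for Every Nonincreasing Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta et al. (2023) study the density of ε-stationary points among the final iterates of nonconvex stochastic gradient descent (SGD), and state that it is $1-O(1/\sqrt T)$ for stepsizes $\gamma_0/\sqrt{t+1}$. We show that estimates of this kind cannot be improved, even on a problem chosen before the stepsizes and the horizon. We construct two coercive $L$-smooth losses on $\mathbb R^{12}$ that differ by a linear function, so that the gradient noise is additive and has norm $\sigma$. For *every* sufficiently small nonincreasing schedule and *every* window of iterations, the stepsize-weighted number of non-stationary iterates has order $(L\sigma^2/\epsilon)\sum_t\gamma_t^2$, up to an additive error with exponential tails. The elementary upper bound is therefore attained along almost every run. On the same objective, with a modulated noise amplitude, the expected squared gradient exceeds ε throughout the last $\Omega(\sqrt T)$ iterations for infinitely many $T$.

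## 1 Introduction

Consider the finite-sum problem and the SGD iteration

$$\min_{x\in\mathbb R^d}\ F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x_{t+1}=x_t-\gamma_tg_t, \tag{1}$$

where $g_t$ is an unbiased estimate of $\nabla F(x_t)$.

Classical nonconvex theory finds one iterate with a small gradient somewhere in the run. Dutta et al. [1] observed that the same descent inequality controls how many of the *final* iterates can have a large gradient. Write $r_t=\mathbb E\|\nabla F(x_t)\|^2$ and

$$S_{\epsilon,\eta}=\{t\in[(1-\eta)T,T]:r_t\le\epsilon\}.$$

Their Theorem 6 states that $|S_{\epsilon,\eta}|/(\eta T)\ge1-O(1/\sqrt T)$ when $\gamma_t=\gamma_0/\sqrt{t+1}$. Their experiments suggest something stronger, since the exceptional iterates eventually disappear altogether.

There is a good reason to expect this. A stretch of large gradients uses up a fixed amount of objective value. For such stretches to recur in a bounded region, ever smaller noise must keep carrying the iterates back uphill. On sufficiently regular objectives this does not happen (see §2). We therefore ask: *Is the density estimate sharp on one fixed problem? If it is, can another stepsize schedule beat its own estimate on that problem?*

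Our contributions are as follows.

- **One worst case for all schedules.** For given $L,\sigma,\epsilon$, a single problem with $n=2$ and uniform sampling attains the upper bound on non-stationary iterates, up to an absolute constant. It does so for all small nonincreasing schedules and all windows (Theorem 1).
- **The exact order of the tail density.** On this problem, stepsizes $\gamma_0(t+1)^{-a}$ with $0\le a<1/2$ almost surely leave a fraction $\Theta(L\sigma^2\gamma_T/\epsilon)$ of the tail non-stationary. For $a=1/2$, the expected number of non-stationary iterates is $\Theta(\sqrt T)$ (Corollary 1).
- **Sharpness in the formulation of [1].** On the same objective, the term $O(1/\sqrt T)$ in their Theorem 6 is attained. A final window of length $o(\sqrt T)$ need not contain any index with $r_t\le\epsilon$ (Theorem 2).

## 2 Brief literature review

**Upper bounds.** The descent inequality behind [1] comes from Ghadimi and Lan [2] and Khaled and Richtárik [3]. Nonsummable, square-summable stepsizes give almost sure convergence of the gradient [4].

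**Regular critical sets give much better densities.** Suppose that the iterates and the noise are bounded, that $\sum\gamma_t=\infty$, and that $\gamma_t\ln t\to0$. If the set of critical values has empty interior, all limit points are critical [5]. Only finitely many iterates are then non-stationary. For a constant stepsize, Azizian et al. [6] bound the long-run mass away from the critical set by $e^{-c/\gamma}$. Their assumptions include a $C^2$ objective, finitely many smoothly connected critical components, and nondegenerate noise. Under the assumptions of [1] alone, we show that these two quantities can have order $\sqrt T$ and $\gamma$.

**Lower bounds and counterexamples.** Drori and Shamir [7] and Arjevani et al. [8] bound the time needed to reach a first stationary point. Their bounds do not concern later returns to large gradients. Kong [9] gives a nonsmooth finite sum whose iterates wander forever over a plateau.

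The closest construction is that of Ríos-Zertuche [10]. Building on Whitney's function that is nonconstant on an arc of critical points [11], he makes a bounded subgradient sequence climb such an arc repeatedly. That example is nonsmooth and deterministic, and its objective and stepsizes are built together. We borrow the idea of circulating along a Whitney arc. Our curve is a smoothed Assouad snowflake [12].

**Drift caused by noise.** Blanc et al. [13] and Li, Wang and Arora [14] show that SGD drifts at speed $\gamma^2$ along a smooth manifold of minimizers. In [14] the drift is expressed through a Lyapunov equation, and it can be rotational, as in a Brownian motor [15]. We use this mechanism. The objective is constant on a smooth connected critical manifold, however, so that drift stores no objective value. We must make it operate on a fractal curve, at all scales, without knowing the stepsize.

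## 3 Assumptions

Our examples have the following properties.

**Assumption 1 (Smoothness and coercivity).** The gradient of $F$ is $L$-Lipschitz, and $F$ is a positive multiple of $\|x\|^2$ outside a ball.

**Assumption 2 (Two losses).** We have $f_{1,2}(x)=F(x)\pm\langle v,x\rangle$ with $\|v\|=\sigma$. Uniform sampling then gives

$$g_t=\nabla F(x_t)+\xi_tv, \tag{2}$$

where the $\xi_t$ are independent uniform signs.

**Remark 1.** These properties imply Assumptions 1–3 of [1], with $B=1$, $C=\sigma^2$ and any $A\ge0$.

We call a deterministic schedule *admissible* if it is positive and nonincreasing and satisfies $\gamma_0\le c_*\epsilon/(L\sigma^2)$. Here $c_*$ is the absolute constant of Theorem 1. For stepsizes much larger than $\epsilon/(L\sigma^2)$, the upper bound on the density is vacuous.

## 4 Analysis

Call an iterate *non-stationary* if $\|\nabla F(x_t)\|^2>\epsilon$. This describes a single run, and we return to $r_t$ in Theorem 2. Put

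$$M_{k,T}=\sum_{t=k}^{T-1}\gamma_t\,\mathbf 1\{\|\nabla F(x_t)\|^2>\epsilon\},\qquad V_{k,T}=\sum_{t=k}^{T-1}\gamma_t^2 .$$

A random variable $Z\ge0$ is *light* if $\mathbb P(Z>z)\le Ke^{-z/K}$ for all $z\ge0$, with $K$ depending only on $L,\sigma,\epsilon$.

For $\gamma_t\le1/L$, the descent inequality reads

$$\tfrac12\gamma_tr_t\le\mathbb EF(x_t)-\mathbb EF(x_{t+1})+\tfrac12L\sigma^2\gamma_t^2. \tag{3}$$

On bounded runs it gives $\mathbb EM_{k,T}\le(L\sigma^2/\epsilon)V_{k,T}+O(1)$.

**Myth I: On a fixed problem, a good schedule makes this bound loose.** Our main result rules this out.

**Theorem 1.** *There is an absolute constant $c_*>0$ such that, for all $L,\sigma>0$ and $0<\epsilon\le c_*\sigma^2$, there are a problem on $\mathbb R^{12}$ satisfying Assumptions 1–2 and a starting point with the following property. For every admissible schedule, the iterates stay in one fixed bounded set. Moreover, for every $k\ge0$ there is a light $Z_k$ such that, almost surely, for all $T>k$,*

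$$c_*\frac{L\sigma^2}{\epsilon}V_{k,T}-Z_k\ \le\ M_{k,T}\ \le\ 3\,\frac{L\sigma^2}{\epsilon}V_{k,T}+Z_k. \tag{4}$$

**Myth II: After enough iterations, the whole tail is stationary.** By (4), on our problem this fails almost surely whenever $\sum\gamma_t^2=\infty$. To quantify the failure, let $\mathrm{bad}_\eta(T)$ be the fraction of non-stationary iterates among those with $(1-\eta)T\le t<T$.

**Corollary 1.** *On the problem of Theorem 1, let $\gamma_t=\gamma_0(t+1)^{-a}$ be admissible, and fix $\eta\in(0,1/2]$.*

*(i) If $0\le a<1/2$, then almost surely, for all large $T$,*

$$\frac{c_*}3\,\frac{L\sigma^2\gamma_T}{\epsilon}\le\mathrm{bad}_\eta(T)\le13\,\frac{L\sigma^2\gamma_T}{\epsilon}.$$

*(ii) If $a=1/2$, this lower bound almost surely holds for infinitely many $T$. The expected number of non-stationary iterates among the first $T$ is $\Theta(\sqrt T)$, with constants depending on the problem and on $\gamma_0$.*

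**Legend I: Taking expectations allows much shorter tails.** The discussion in [1] suggests that final windows as short as $\ln T$ suffice. For their decreasing schedule, the required length has order $\sqrt T$.

**Theorem 2.** *Take $F,v,x_0$ from Theorem 1 and an admissible schedule $\gamma_t=\gamma_0/\sqrt{t+1}$. There are an integer $q\ge2$ and amplitudes $\lambda_t\in[-1,1]$, each determined by $\xi_0,\dots,\xi_{t-1}$, such that SGD with $g_t=\nabla F(x_t)+\lambda_t\xi_tv$ satisfies*

$$r_t>\epsilon\qquad\text{whenever}\qquad T-c_*\frac{\sigma^2\sqrt T}{L\gamma_0\epsilon}\le t\le T,$$

*for all sufficiently large $T$ of the form $q^j$.*

**Remark 2.** This estimator also satisfies the assumptions of [1]. For each fixed $\eta$, it gives $|S_{\epsilon,\eta}|/(\eta T)\le1-\Omega(1/(\eta\sqrt T))$ infinitely often. It also gives $\limsup r_t>0$ on a dissipative objective, which bears on the question in [1] about conditions for last-iterate convergence. The amplitudes in Theorem 2 depend on the schedule. In Theorem 1, no part of the problem does.

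**Outline of the proof.** The variables are $\rho,w\in\mathbb R$, $y\in\mathbb R^6$ and $u,z\in\mathbb R^2$. Only $w$ and $u$ receive noise.

1. The variable $y$ follows a closed fractal curve, smoothed at scale $\rho$. If $s$ is the parameter of the curve, then $\cos s$ extends to a function whose gradient is Lipschitz and vanishes on the curve.
2. The variable $w$ fluctuates at scale $\sqrt{\gamma_t}$ and keeps $\rho$ near that scale. This is how one objective adapts to every schedule.
3. The variable $u$ fluctuates in a quadratic well whose shape depends on $s$. On average it advances $s$ by order $\gamma_t^2$ per step.
4. The variable $z$ moves around a circle and is coupled to $\cos s$. A typical revolution of $s$ forces it through a region of large gradient, where it spends weighted time of order $1/\epsilon$.

Appendix A gives the full proofs.

> **Open questions.** (i) What is the least dimension in which Theorem 1 holds? (ii) Does it hold with additive noise of full rank? (iii) Which densities can a fixed $C^2$ objective produce?

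## 5 Conclusion

Under smoothness and bounded noise alone, the tail density obtained from the descent inequality has the correct order. A single sum of two losses attains it for every admissible schedule. A better density guarantee therefore needs further hypotheses, such as regularity of the critical set.

## A Proofs

We use one extension result, a case of Whitney's theorem [16, Chapter VI]: *if a function on a compact set $E\subset\mathbb R^m$ satisfies $|\phi(y)-\phi(y')|\le C|y-y'|^2$, then it extends to a function on $\mathbb R^m$ whose gradient is Lipschitz and vanishes on $E$.*

We first build the example for fixed values of $L$ and $\sigma$, and rescale in §A.6. Let $\kappa>0$ be a sufficiently small absolute constant, and take

$$\delta=\kappa^9,\qquad \gamma_0\le\epsilon\le\frac{\delta^2}{144},\qquad \Lambda=\frac{\delta}{12\sqrt\epsilon}\ge1,\qquad \ell=\frac{\Lambda^2}\delta=\frac{\delta}{144\epsilon}.$$

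The positive constants $c,C$, and those in $O(\cdot)$, do not depend on $\kappa$, $\epsilon$ or the schedule. Constants $K$ and the tails of light variables $Z$ may depend on $\kappa$ and $\epsilon$. All of these may change from line to line.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

### A.1 The curve and the well

Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb C^3=\mathbb R^6$. For $0\le\rho<1$ and $s\in\mathbb R/2\pi\mathbb Z$, define

$$\Gamma_\rho(s)=\sum_{j\ge0}\chi(2^j\rho)\,2^{-j}e^{i4^js}\,\mathbf e_{j\bmod3},\qquad D(\rho,y)=\tfrac12\min_s|y-\Gamma_\rho(s)|^2 .$$

Let $J$ be the largest integer with $2^J\rho\le1$, and put $J=\infty$ if $\rho=0$.

**Lemma 1.** *For some $c_0>0$, the minimizer $s=s(\rho,y)$ is unique and smooth on*

$$\mathcal T=\{(\rho,y):0<\rho<1,\ 2D<c_0^2\rho^2\}.$$

*On $\mathcal T$, the first derivatives of $s$ and $D$ are $O(\rho)$, their second derivatives are $O(1)$, and*

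$$|\nabla_ys|\ge c\rho,\qquad\langle\nabla_ys,\nabla_yD\rangle=0,\qquad|\nabla_yD|^2=2D.$$

*There is also a compactly supported $\phi:\mathbb R^6\to\mathbb R$ with Lipschitz gradient such that $|\nabla\phi(y)|\le C\rho$ and $|\phi(y)-\cos s|\le C\rho^2$ on $\mathcal T$.*

*Proof.* Summing geometric series gives $|\Gamma_\rho-\Gamma_0|\le C\rho$ and

$$|\partial_\rho^l\partial_s^m\Gamma_\rho|\le C\rho^{1-l-2m}\qquad(1\le l+m\le3). \tag{5}$$

We claim that, if $s,s'$ are at circular distance $h\in(0,\pi]$, then

$$|\Gamma_\rho(s)-\Gamma_\rho(s')|\ge c\min\{\sqrt h,\ h/\rho\}. \tag{6}$$

Choose $j\ge0$ with $4^jh\in(\pi/4,\pi]$.

If $j\le J$, look at coordinate $j\bmod3$. Term $j$ contributes at least $2\sin(\pi/8)2^{-j}$ to the difference. The earlier terms contribute at most $(\pi/7)2^{-j}$, and the later ones at most $(2/7)2^{-j}$. The difference is therefore at least $0.03\cdot2^{-j}\ge c\sqrt h$.

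If $j>J$, look at coordinate $J\bmod3$. Term $J$ contributes at least $(2/\pi)2^Jh$, the earlier terms contribute at most $2^Jh/7$, and the later terms vanish. This proves (6). In particular, $|\partial_s\Gamma_\rho|\ge c/\rho$.

On $\mathcal T$, (6) puts any two minimizers within $Cc_0\rho^2$ of each other. On the arc between them, $|y-\Gamma_\rho|\le Cc_0\rho$. For small $c_0$ we thus have, on that arc,

$$\partial_s^2\tfrac12|y-\Gamma_\rho|^2=|\partial_s\Gamma_\rho|^2-\langle y-\Gamma_\rho,\partial_s^2\Gamma_\rho\rangle\in[c\rho^{-2},C\rho^{-2}]. \tag{7}$$

Hence the minimizer is unique, and it is smooth by the implicit function theorem.

At a point $(\rho_*,y_*,s_*)$, measure $\rho$ and $y$ in units of $\rho_*$, and measure $s$ in units of $\rho_*^2$. By (5) and (7), the function $|y-\Gamma_\rho(s)|^2/(2\rho_*^2)$ then has bounded derivatives up to order three at that point, and its second $s$-derivative is at least $c$. Implicit differentiation gives the stated derivative bounds.

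Next, $\nabla_yD=y-\Gamma_\rho(s)$, while $\nabla_ys$ is $\partial_s\Gamma_\rho$ divided by the quantity in (7). This gives the three displayed relations.

Finally, by (6), the function $\Gamma_0(s)\mapsto\cos s$ satisfies the hypothesis of Whitney's theorem. Let $\phi$ be an extension, cut off far from the curve. Its two estimates follow from $|y-\Gamma_0(s)|\le C\rho$. ∎

**Lemma 2.** *There is a smooth symmetric $2\times2$ matrix $H(\rho,s)$, defined for $0<\rho<1$ and $s\in\mathbb R/2\pi\mathbb Z$, such that*

$$cI\preceq H\preceq I,\qquad\|\partial_\rho^l\partial_s^mH\|\le C\rho^{-l-2m}\quad(l+m\le2),$$

*and the solution $X$ of $HX+XH=-\partial_sH$ satisfies $X_{11}\ge c\rho^{-2}$.*

*Proof.* The weights $\chi_j=\chi(2^j\rho)-\chi(2^{j+1}\rho)$, $j\ge0$, are nonnegative, sum to one, and vanish unless $j\in\{J,J+1\}$. Set

$$p_1=\sum_j\chi_j\cos4^js,\qquad p_2=\sum_j\chi_j\sin4^js .$$

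The trigonometric polynomial $p_1\partial_sp_2$ has mean $\bar p=\frac12\sum_j4^j\chi_j^2\ge c\rho^{-2}$. Its remaining terms are bounded in number, have frequencies of order $4^J$, and have coefficients $O(4^J)$. Let $p_3$ be the mean-zero primitive in $s$ of $p_1\partial_sp_2-\bar p$. Then $p_1,p_2,p_3$ are bounded and obey the derivative bounds in the statement.

Define

$$H_{22}=2+p_1,\qquad H_{11}=H_{22}+2p_2+p_3+C_1,\qquad H_{12}=\sqrt{H_{11}H_{22}-e^{-p_2}},$$

where the constant $C_1$ ensures $H_{11}\ge3$. The radicand is at least $3-e>0$, and $\det H=e^{-p_2}$. So $H$ is uniformly positive definite and obeys the derivative bounds.

Subtracting the diagonal entries of the equation for $X$ gives

$$2(H_{11}X_{11}-H_{22}X_{22})=-2\partial_sp_2-\partial_sp_3.$$

Multiplying that equation by $H^{-1}$ and taking the trace gives

$$2(X_{11}+X_{22})=-\partial_s\ln\det H=\partial_sp_2.$$

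Eliminating $X_{22}$ yields $2(\operatorname{tr}H)X_{11}=p_1\partial_sp_2-\partial_sp_3=\bar p$. Finally, divide $H$ by a constant so that $H\preceq I$. This leaves $X$ unchanged. ∎

### A.2 The objective

Write $x=(\rho/\sqrt\delta,\ w,\ y,\ u,\ z)\in\mathbb R^{1+1+6+2+2}$. With this scaling, a gradient step changes $\rho$ by $-\gamma\delta\,\partial_\rho F$.

On $\mathcal T\times\mathbb R^2$, evaluate $H$ at $(\rho,s(\rho,y))$ and put

$$P=D+\tfrac12\chi(|u|^2/\rho^2)\,u^\top(H-I)u .$$

The cutoff restricts the second term to $|u|\le2\rho$. By Lemmas 1–2, the derivatives of $P$ of order $j\le2$ are therefore $O(\rho^{2-j})$. Fix an absolute constant $N\ge2$ with $|\partial_\rho P|\le N\rho$. With $\alpha=\arg z$, define

$$\Theta=N\rho^2+\frac{w^2}2+\frac{20Nw^4}{\rho^2+w^2},\qquad W=4\phi(y)\cos\alpha-\tfrac12\sin2\alpha,$$

$$F=\tfrac12|u|^2+P+\Theta+\tfrac12(|z|-\Lambda)^2+\delta W. \tag{8}$$

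Fix an absolute constant $0<\nu\le1/30$ such that $|\phi-\cos s|\le1/4$ on $\mathcal T\cap\{\rho\le6\nu\}$. Both $N$ and $\nu$ are chosen before $\kappa$. We use (8) near the bounded set

$$\Omega=\{0<\rho\le6\nu,\ \ |w|\le\nu,\ \ 2D\le\kappa^2\rho^2,\ \ |u|\le1,\ \ \Lambda\le|z|\le\Lambda+1\},$$

on which $|F|\le C$.

The vector $v$ has entry $\nu$ in coordinate $w$, entry $\kappa^4$ in coordinate $u_1$, and zeros elsewhere. The starting point has $\rho=\nu$, $w=0$, $y=\Gamma_\nu(0)$, $u=0$ and $z=(\Lambda,0)$.

**Extension to $\mathbb R^{12}$.** Multiply $P$ by $\chi(4\rho)\chi(8D/(c_0\rho)^2)$ and extend it by zero. The result is smooth for $\rho>0$, with derivatives of order $j\le2$ still $O(\rho^{2-j})$, and it vanishes for $\rho\le0$. Its gradient is therefore globally Lipschitz. So is the gradient of $\Theta$, which is homogeneous of degree two and smooth away from the origin. Multiply the last two terms of (8) by $1-\chi(4|z|/\Lambda)$. Scaling $z$ by $\Lambda\ge1$ shows that their gradients are then $C$-Lipschitz.

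The resulting sum $F_0$ has a $C$-Lipschitz gradient, with $F_0(0)=0$ and $\nabla F_0(0)=0$. Choose $R_0>\sup_\Omega\|x\|$ and set

$$F=\|x\|^2+\chi(\|x\|/R_0)\,(F_0-\|x\|^2).$$

This function agrees with (8) near $\Omega$. Since $|F_0|\le C\|x\|^2$ and $\|\nabla F_0\|\le C\|x\|$, it satisfies Assumption 1 with an absolute constant $L_0$.

### A.3 One step

Take $x\in\Omega$, $\gamma\le\epsilon$ and $|\lambda|\le1$. Let $x^+=x-\gamma(\nabla F(x)+\lambda v)$ and $\beta=\min\{1,|u|^2/\rho^2\}$. We record the updates and check that $x^+\in\Omega$.

**The variables $\rho$ and $w$.** With $\omega=w^2/(\rho^2+w^2)$, we have $-\partial_\rho\Theta=(40N\omega^2-2N)\rho$. Hence $\rho^+=(1+\delta\gamma\tau)\rho$, where

$$-3N\le\tau\le39N,\qquad\tau\ge7N\ \text{ if }|w|\ge\rho,\qquad\tau\le-1\ \text{ if }\rho\ge3|w|. \tag{9}$$

Also,

$$w^+=\hat w-\gamma\lambda\nu,\qquad\hat w=(1-\gamma\mu)w,\qquad1\le\mu\le1+40N. \tag{10}$$

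Thus $|w^+|\le\nu$. The variable $\rho$ stays positive, decreases if $\rho\ge3\nu$, and at most doubles otherwise. So $0<\rho^+\le6\nu$.

**The variable $u$.** Evaluate $\chi$ and $\chi'$ at $|u|^2/\rho^2$. Since $\chi'\le0$ and $H\preceq I$,

$$\langle u,\nabla_uF\rangle=u^\top(\chi H+(1-\chi)I)u+\chi'\frac{|u|^2}{\rho^2}u^\top(H-I)u\ge c|u|^2 .$$

Moreover, $|\nabla_uF|\le C|u|$, and $\nabla_uF=Hu$ when $|u|\le\rho$. Therefore

$$u^+=\hat u-\gamma\lambda\kappa^4e_1,\qquad|\hat u|\le(1-c\gamma)|u|,\qquad\hat u=u-\gamma Hu+O(\gamma\beta|u|). \tag{11}$$

In particular, $|u^+|\le1$.

**The variable $y$.** Using $\chi|u|^2\le2\beta\rho^2$, we get

$$y^+-y=-\gamma\nabla_yD-\tfrac\gamma2\chi\,(u^\top\partial_sH\,u)\nabla_ys+O(\delta\gamma\rho)=O(\gamma(\kappa+\beta)\rho). \tag{12}$$

By (5), $\sqrt{2D}$ is $C$-Lipschitz, so the segment from $(\rho,y)$ to $(\rho^+,y^+)$ lies in $\mathcal T$. Taylor's formula and Lemma 1 give

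$$D^+\le(1-2\gamma)D+C\delta\gamma\rho^2\le\tfrac12(1-\gamma)\kappa^2\rho^2\le\tfrac12(\kappa\rho^+)^2 .$$

Lift $s$ to $\mathbb R$ along these segments. The same expansion gives

$$s^+-s=-\tfrac\gamma2\chi\,|\nabla_ys|^2\,u^\top\partial_sH\,u+O(\delta\gamma\rho^2)=O(\gamma\rho^2). \tag{13}$$

**The variable $z$.** Put

$$U=-\partial_\alpha W=1+2\sin\alpha\,(2\phi-\sin\alpha).$$

Then $|U|\le6$, because $|\phi|\le5/4$. In the polar frame at $z$, the radial component of $z^+$ is $|z|-\gamma(|z|-\Lambda)\in[\Lambda,\Lambda+1-\gamma]$. The tangential component is $\gamma\delta U/|z|$, which has modulus at most $\gamma$. So $\Lambda\le|z^+|\le\Lambda+1$, and the lifted angle satisfies

$$\alpha^+-\alpha=\theta\gamma U/\ell\quad\text{for some }\theta\in[1/8,1]. \tag{14}$$

This proves that $\Omega$ is invariant. The next lemma will let us restart the analysis at any time.

**Lemma 3.** *For SGD with (2) and our starting point, $\rho_T\ge\nu\gamma_T/4$ for all $T$. In particular, $\gamma_T\ln(1/\rho_T)\le1$.*

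*Proof.* Let $k\le T$ be the last time with $\rho_k\ge\nu\gamma_T/2$. For $k<t<T$, (10) gives

$$|w_t|+|w_{t+1}|\ge\nu\gamma_t>\rho_t+\rho_{t+1}.$$

So each step $t\in[k+2,T)$ with $|w_t|<\rho_t$ directly follows a step with $|w_{t-1}|\ge\rho_{t-1}$. By (9), these two steps multiply $\rho$ by at least $(1+7N\delta\gamma_{t-1})(1-3N\delta\gamma_t)\ge1$. Among the unpaired steps, only $k$ and $k+1$ can decrease $\rho$. Hence $\rho_T\ge(1-3N\delta\gamma_0)^2\rho_k\ge\rho_k/2$. ∎

### A.4 Time averages

In §§A.4–A.5, SGD uses (2) and starts at an arbitrary point satisfying

$$x_0\in\Omega,\qquad\gamma_0\ln(1/\rho_0)\le1. \tag{15}$$

All constants are uniform over such points. For nonnegative sequences, write $A\lesssim B$ if there is a light $Z$ such that

$$\sum_{t<T}A_t\le C\sum_{t<T}B_t+Z\quad\text{for all }T.$$

These relations can be chained, added, and multiplied on both sides by a constant $K$.

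**Lemma 4.** *Let $Y_t,A_t,B_t\ge0$, and let $G_t$ be determined by $\xi_0,\dots,\xi_{t-1}$. Suppose that*

$$Y_0\le K,\qquad Y_{t+1}\le Y_t-A_t+B_t+\xi_tG_t,\qquad G_t^2\le K(A_t+B_t).$$

*Then there is a light $Z$ with $\sum_{t<T}A_t\le3\sum_{t<T}B_t+Z$ for all $T$.*

*Proof.* For $\theta>0$, the process $\exp(\theta\sum\xi_tG_t-\frac12\theta^2\sum G_t^2)$ is a nonnegative supermartingale. Its maximal inequality gives

$$\sum_{t<T}\xi_tG_t\le\frac\theta2\sum_{t<T}G_t^2+Z\ \text{ for all }T,\qquad\mathbb P(Z>z)\le e^{-\theta z}. \tag{16}$$

Take $\theta=1/K$, sum the hypothesis, and rearrange. ∎

**Lemma 5.** *We have*

$$\gamma|u|^2\lesssim\kappa^8\gamma^2,\qquad\gamma\rho^2\lesssim\gamma^2,\qquad\gamma\rho^4\lesssim\epsilon\gamma^2,\qquad\gamma\beta|u|^2\lesssim\kappa^9\gamma^2 .$$

*Proof.* We apply Lemma 4 repeatedly. The coefficient $G$ is half the difference between the outcomes for the two signs.

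Take $Y=|u|^2$ and then $Y=w^2$, for which $|G|\le2\gamma|u|$ and $|G|\le2\gamma|w|$ respectively. By (11) and (10),

$$\gamma|u|^2\lesssim\kappa^8\gamma^2,\qquad\gamma w^2\lesssim\gamma^2.$$

For $Y=w^4$ we may take $A=\gamma w^4$ and $B=6\gamma^2w^2+\gamma^4$, with $|G|\le C\gamma|w|$. Since $\gamma\le\epsilon$, this gives $\gamma w^4\lesssim\epsilon\gamma^2$. For $p=2,4$, (9) gives

$$(\rho^+)^p\le\rho^p-\delta\gamma\rho^p+C\delta\gamma|w|^p.$$

So $\gamma\rho^p\lesssim\gamma|w|^p$, which proves the first three claims.

For the last claim, put

$$R=\kappa^3\sqrt\gamma,\qquad b(x)=\frac{R^2}{x^2+R^2}.$$

Note that $\gamma\le R/2$. Each of the three functions $Y$ below is nonnegative on $\Omega$ and nondecreasing in $\gamma$. Since the schedule is nonincreasing, we may hold $\gamma$ fixed when bounding $Y_{t+1}$.

*Step 1: $u$ is rarely large.* Let $h(u)=(|u|-R)_+^2$ and $Y=h(u)+2R$. The gradient of $h$ is $2$-Lipschitz, and $h(\hat u)\le(1-c\gamma)h(u)$. If $|u|\le R/2$, then $h(u^+)=0$ for both signs. Therefore

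$$h(u^+)\le(1-c\gamma)h(u)+\kappa^8\gamma^2\mathbf 1\{|u|>R/2\}+\xi G,\qquad|G|\le2\gamma|u| .$$

The middle term is at most $4\kappa^2\gamma|u|^2$, which we take as $B$. Hence $\gamma h(u)\lesssim\kappa^{10}\gamma^2$.

*Step 2: $w$ is rarely small.* Let $\Phi(w)=\int_0^wR\arctan(x/R)\,dx$ and $Y=2R-\Phi(w)$. Here $\Phi''=b$, $|\Phi'|\le\pi R/2$ and $|\partial_R\Phi|\le\pi|w|/2$. On $[\hat w-\nu\gamma,\hat w+\nu\gamma]$ we have $b\ge b(w)/3$. Therefore

$$\Phi(w^+)\ge\Phi(w)-CR\gamma|w|+\tfrac16\nu^2\gamma^2b(w)-\xi G,\qquad|G|\le C\gamma .$$

Since $R\gamma|w|\le\kappa^3(\gamma^2+\gamma w^2)$, we may take $B=C\kappa^3(\gamma^2+\gamma w^2)$. Hence $\gamma^2b(w)\lesssim\kappa^3\gamma^2$.

*Step 3: $\rho$ is rarely small.* Let $Y=\gamma\ln(1+R^2/\rho^2)$. By (15), $Y_0\le3$. The derivative of $Y$ with respect to $\ln\rho$ is $-2\gamma b(\rho)$.

If $|w|\ge\rho$, then by (9) $Y$ falls by at least $c\delta\gamma^2b(\rho)$. Otherwise $b(\rho)\le b(w)$, and $Y$ rises by at most $C\delta\gamma^2b(\rho)$. In both cases,

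$$Y^+\le Y-c\delta\gamma^2b(\rho)+C\delta\gamma^2b(w).$$

Hence $\gamma^2b(\rho)\lesssim\kappa^3\gamma^2$.

Finally, treating $|u|\ge2R$ and $|u|<2R$ separately gives $\beta|u|^2\le4h(u)+20R^2b(\rho)$. Steps 1 and 3 now give $\gamma\beta|u|^2\lesssim\kappa^9\gamma^2$. ∎

### A.5 Rotation and large gradients

**Lemma 6.** *There is a light $Z$ with $s_T-s_0\ge c\kappa^8V_{0,T}-Z$ for all $T$.*

*Proof.* We use the standard device of a perturbed test function. Let $Q=|\nabla_ys|^2X$, a symmetric matrix depending on $(\rho,y)$. Lemmas 1–2 give

$$\|Q\|\le C,\qquad\|\nabla Q\|\le C/\rho,\qquad Q_{11}\ge c.$$

By the equation for $X$ and the bound $1-\chi\le\beta$, (13) becomes

$$s^+-s=\gamma u^\top QHu+O(\gamma\beta|u|^2+\delta\gamma\rho^2).$$

The variables $\rho$ and $y$ receive no noise, so $Q^+$ does not depend on the current sign. By (9) and (12), $\|Q^+-Q\|\le C\gamma(\kappa+\beta)$. Thus (11) gives

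$$\tfrac12(u^+)^\top Q^+u^+-\tfrac12u^\top Qu=-\gamma u^\top QHu+\tfrac12\kappa^8\gamma^2Q^+_{11}-\xi G+O(\gamma(\kappa+\beta)|u|^2),$$

where $G=\kappa^4\gamma\,e_1^\top Q^+\hat u$ satisfies $G^2\le\kappa\gamma|u|^2$.

Add the two identities. The terms $\gamma u^\top QHu$ cancel, so $\psi=s+\frac12u^\top Qu$ satisfies

$$\psi^+-\psi\ge c\kappa^8\gamma^2-\xi G-C\gamma\big(\kappa|u|^2+\beta|u|^2+\delta\rho^2\big).$$

By Lemma 5, both $G^2$ and the last term are $\lesssim\kappa^9\gamma^2$. Summing and applying (16) with $\theta=1$ gives

$$\psi_T-\psi_0\ge(c\kappa^8-C\kappa^9)V_{0,T}-Z.$$

The claim follows because $|\psi-s|\le C$ and $\kappa$ is small. ∎

Call the intervals $|\alpha-m\pi|\le1/20$, $m\in\mathbb Z$, *gates*. In a gate we have $U\ge1/2$, so

$$\|\nabla F\|^2\ge(\delta U/|z|)^2\ge(\delta/4\Lambda)^2=9\epsilon. \tag{17}$$

By (14), a step changes $\alpha$ by at most $6\gamma/\ell<1/40$, and $\alpha$ increases inside a gate. Therefore $n_t=\lfloor\alpha_t/\pi\rfloor$ is nondecreasing. Traversing the left half of a gate takes weighted time at least $\ell/240$ inside that gate. Hence

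$$M_{0,T}\ge\frac\ell{240}(n_T-n_0-1). \tag{18}$$

These facts hold for arbitrary noise values $\lambda\in[-1,1]$.

**Lemma 7.** *There is a light $Z$ with $n_T-n_0\ge c\kappa^8V_{0,T}-Z$ for all $T$.*

*Proof.* Consider each integer $m$ with $s_0<m\pi-\frac12$ and $m\pi+\frac12<s_T$. Let $t''$ be the first time with $s_t>m\pi+\frac12$, and let $t'$ be the last earlier time with $s_t<m\pi-\frac12$. Call $I_m=[t',t'')$ a *passage*.

By (13), $|s_t-m\pi|\le0.6$ on $I_m$. So the passages are disjoint and ordered by $m$. On $I_m$ we also have

$$(-1)^m\phi(y_t)\ge\cos0.6-\tfrac14\ge\tfrac12.$$

Call a passage *slow* if $\sum_{I_m}\gamma_t\ge30\ell$, and *fast* otherwise.

If $t\in I_m$ and $n_t\equiv m\pmod2$, then $(-1)^m\sin\alpha_t\ge0$, and so $U\ge1$. If this held throughout a slow passage, (14) would increase $\alpha$ by at least $30/8>\pi$. Consequently, when $I_{2j}$ and $I_{2j+1}$ are both slow, $n_t$ cannot stay constant from the start of the first to the end of the second. It follows that

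$$n_T-n_0\ge\frac{s_T-s_0}{2\pi}-2-\#\{\text{fast passages}\}.$$

For a fast passage, (13) and the Cauchy–Schwarz inequality give

$$1\le\Big(C\sum_{I_m}\gamma_t\rho_t^2\Big)^2\le C\ell\sum_{I_m}\gamma_t\rho_t^4 .$$

By Lemma 5, the number of fast passages is thus at most $C\ell\epsilon V_{0,T}+Z\le C\kappa^9V_{0,T}+Z$. Lemma 6 completes the proof. ∎

### A.6 Proofs of the main results

**Proof of Theorem 1.** Fix $\kappa$ small enough for all the preceding estimates. By Lemma 3, the run restarted at any time $k$ satisfies (15). Condition on its past, and apply Lemma 7 and (18). For all $T>k$,

$$M_{k,T}\ge c\kappa^8\ell\,V_{k,T}-Z_k\ge c\kappa^{17}V_{k,T}/\epsilon-Z_k .$$

The tail bound on $Z_k$ is uniform in the past, so it also holds unconditionally.

For the upper bound, smoothness and $L_0\gamma\le1$ give

$$F(x^+)\le F(x)-\tfrac\gamma2\|\nabla F\|^2+\tfrac12L_0\|v\|^2\gamma^2-\xi\gamma(1-L_0\gamma)\langle\nabla F,v\rangle .$$

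Apply Lemma 4 from time $k$ with $Y=F-\inf_\Omega F$. This gives $\epsilon M_{k,T}\le3L_0\|v\|^2V_{k,T}+Z_k$. We have proved (4) for the absolute constants $L=L_0$ and $\sigma=\|v\|$.

For general $L,\sigma$, replace $F(x)$, $v$, $x_0$ and $\gamma_t$ by

$$a_1F(x/a_2),\qquad(a_1/a_2)v,\qquad a_2x_0,\qquad(a_2^2/a_1)\gamma_t,$$

and replace $\epsilon$ by $(a_1/a_2)^2\epsilon$. Suitable $a_1,a_2>0$ produce any $L$ and $\sigma$. The iterates are multiplied by $a_2$, while $L\gamma_t$, $\epsilon/\sigma^2$ and the set of non-stationary indices are unchanged. A small enough $c_*$ now gives the theorem. ∎

**Proof of Corollary 1.** Let $k=\lceil(1-\eta)T\rceil$. On $[k,T)$ we have $\gamma_T\le\gamma_t\le2\gamma_T$, so

$$\frac12\,\frac{M_{k,T}}{V_{k,T}}\le\frac{\mathrm{bad}_\eta(T)}{\gamma_T}\le4\,\frac{M_{k,T}}{V_{k,T}} .$$

By the Borel–Cantelli lemma, $Z_k=O(\ln k)$ almost surely. If $a<1/2$, then $V_{k,T}$ grows like $T^{1-2a}$, and (i) follows from (4).

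Now let $a=1/2$. Suppose the lower bound failed for all large $T$. Then every late window would satisfy $M_{k,T}\le\frac23c_*(L\sigma^2/\epsilon)V_{k,T}$. Tile $[0,T)$ backwards by such windows, up to a bounded initial segment. Since $V_{0,T}\to\infty$, summing over the windows contradicts (4) with $k=0$.

By (4), each dyadic window has $\mathbb EM=O(1)$. Summing over these windows bounds the expected count by $O(\sqrt T)$. For a large fixed $q$ and $k=\lceil T/q\rceil$, (4) also gives $\mathbb EM_{k,T}\ge1$ for all large $T$. The expected count is then at least $1/\gamma_k=\Omega(\sqrt T)$. ∎

**Proof of Theorem 2.** We work in the units of §A.2. Put $\lambda_0=0$, and treat each epoch $[k,T)=[q^{j-1},q^j)$ separately. Whatever the earlier amplitudes were, $x_k\in\Omega$, and (9) gives

$$\ln(1/\rho_k)\le\ln(1/\nu)+C\delta\gamma_0\sqrt k.$$

So (15) holds at time $k$. Condition on the past up to that time.

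*Choosing a target.* Let $\mathcal A_t$ be the lifted angle that would be reached at time $T$ if all noise were removed from step $t$ onwards. Let $\alpha_*$ be the least multiple of $\pi$ strictly above $\mathcal A_k$.

A noiseless run in $\Omega$ has $\sum\gamma_t\|\nabla F(x_t)\|^2\le C$. By (18), it follows that $\alpha_*/\pi\le n_k+K$. On the other hand, $V_{k,T}\ge\gamma_0^2\ln(q/2)$. By Lemma 7 we can therefore fix $q$, independently of the epoch and of the past, so that the run with all amplitudes equal to $1$ has $\alpha_T\ge\alpha_*$ with probability at least $1/2$.

*Choosing the amplitudes.* Suppose that $\mathcal A_t<\alpha_*$. Let $\mathcal A_{t+1}(\lambda)$ be the value produced by using the gradient estimate $\nabla F(x_t)+\lambda v$ at step $t$. This is a continuous function of $\lambda\in[-1,1]$, and $\mathcal A_{t+1}(0)=\mathcal A_t$.

- If this function stays below $\alpha_*$, set $\lambda_t=1$ and continue.
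- Otherwise, let $\lambda_t$ be the least solution of $\mathcal A_{t+1}(\lambda)=\alpha_*$. Set all later amplitudes in the epoch to zero.

If the second case never occurs, the run coincides with the full-amplitude run and ends with $\alpha_T=\mathcal A_T<\alpha_*$. So the second case occurs with probability at least $1/2$. It is recognized before $\xi_t$ is drawn, and $\xi_t=1$ then forces $\alpha_T=\alpha_*$. Hence $\mathbb P(\alpha_T=\alpha_*)\ge1/4$.

*The final window.* On this event, (14) gives, for $T/2\le t\le T$,

$$|\alpha_t-\alpha_*|\le\frac{9\gamma_0(T-t)}{\ell\sqrt T}.$$

For large $T$, the iterate is therefore in a gate whenever $T-t\le\ell\sqrt T/(180\gamma_0)$. By (17), $r_t\ge9\epsilon/4>\epsilon$ for all these $t$. Substitute $\ell=\delta/(144\epsilon)$, rescale as in the proof of Theorem 1, and decrease $c_*$ if necessary. ∎
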